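# Limits of Local Information for Network Size Estimation in Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual who sees a social network only up to path length $L$ is rarely told how many people it contains. We determine when the size $n$ can be estimated from this one view. The model is an inner-product model without covariates whose edge probabilities are all of order $d/n$, where $d\to\infty$, $d=o(n)$, and $L\ge2$ is fixed. Suppose that the other nodes form $K$ nondegenerate blocks of comparable size and that the individual's own position is arbitrary. Then uniformly consistent estimation is possible if and only if $n=o(d^{\,2L-1+1/(2K-1)})$. For $L=2$, the critical degrees are $n^{1/4},n^{3/10},n^{5/16},\dots$ for $K=1,2,3,\dots$. If in addition expected degrees are equal and $n\gg d^{2L-2}$, we obtain the minimax rate as a function of the neighborhood imbalance of Wang, Han, Wu and Wang (2025). The rate shows when the bias caused by imbalance can be removed and when no estimator avoids it. For general latent positions of unrestricted dimension, again with equal expected degrees, the condition for consistency becomes $n\le d^{\,2L-1+o(1)}$.

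## 1 Introduction

People learn about a social network through their friends and their friends' friends. Han et al. (2020) modeled this knowledge as the set of paths of length at most $L$ that start at one individual. Wang, Han, Wu and Wang (2025), henceforth WHWW, showed that the view with $L=2$ suffices to fit a latent space model to the whole network. When edge probabilities are of one order, their guarantee requires degrees of order at least $n^{6/7}$. Their error bound also contains a bias term that grows with the squared imbalance of the individual's neighborhood.

This paper asks how far these two restrictions can be relaxed for the coarsest global parameters, the size and the density of the network. WHWW take an $n\times n$ partial adjacency matrix as input, so $n$ is given. This is harmless at their degrees, where the view reaches everyone. In a sparser network, $n$ is itself global information. It enters the intercept of the model and the neighborhood ratio on which their bounds depend.

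### 1.1 Related work and preview of contributions

Network size is usually estimated from repeated encounters with the same nodes. Existing methods rely on a homogeneous graph (Frank and Snijders, 1994; Crawford et al., 2018), a random walk that has mixed (Katzir et al., 2011), or a uniform sample with observed block labels (Chen et al., 2016). Ben-Hamou et al. (2018) give upper and lower bounds for random walk estimators on general graphs. For a snowball sample from one seed, Sapargali et al. (2026a,b) derive likelihoods under the Erdős–Rényi and latent space models, taking the number of unsampled nodes as known. We know of no published minimax result on size estimation from one view of fixed depth with hidden latent positions.

Our tools have several precedents. The estimator adapts the moment bounds for the number of species of Chao (1984) and Mao (2006), with subgraph counts supplying the moments as in Bickel et al. (2011). Lower bounds by moment matching appear in support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). Here the moments are indexed by trees. We match them using the link between tree counts and color refinement (Dvořák, 2010), and an independence argument of Erdős, Lovász and Spencer (1979).

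All our results assume edge probabilities of one order and no covariates.

- For $K$ nondegenerate blocks and an arbitrarily placed individual, we find the exact condition for consistency. For every $K\ge2$ it is polynomially stronger than the birthday condition $n=o(d^{2L})$ of a homogeneous network.
- With equal expected degrees and $n\gg d^{2L-2}$, we find the minimax rate in these block models at every level of imbalance. The lower bound comes from explicit networks of different sizes whose views are hard to distinguish.
- For general latent positions with equal expected degrees, we show that the critical exponent is $2L-1$. Here the lower bound uses an individual who is an ordinary member of a block.

### 1.2 Outline of the paper

Section 2 describes the observation scheme and the model. Section 3 presents the estimator, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Supplementary Materials.

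## 2 Problem setup

### 2.1 Individual-centered partial information of unknown size

The network has nodes $0,1,\dots,n$ and adjacency matrix $A$. Node $0$ is the *center*, and $\mathcal S=\{i:A_{0i}=1\}$ is its set of *friends*. Fix $L\ge2$ and put $h=L-1$.

The *view* is the rooted graph formed by all edges that have an endpoint within distance $h$ of the center. It is observed up to relabeling, and nodes outside it are not reported. For $L=2$, this is the partial information network of WHWW with its isolated nodes removed.

### 2.2 The latent space model

Edges are independent with probabilities $P_{ij}$, where

$$\operatorname{logit}P_{ij}=\Theta_{ij}=\alpha_i+\alpha_j+z_i^\top z_j,\qquad \sum_{i=1}^n z_i=0 .$$

There are no loops, but we use this formula to define $P_{ii}$ as well. The latent dimension is unrestricted. Limits are taken along a sequence of reference degrees $d\to\infty$ and reference sizes $n_0$ with $d=o(n_0)$. The constant $M$ is fixed.

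**Assumption 1 (Comparable probabilities).** $n_0/2\le n\le 2n_0$, and $M^{-1}\le (n/d)e^{\Theta_{ij}}\le M$ for all $0\le i,j\le n$.

**Assumption 2 (Blocks).** The pairs $(\alpha_i,z_i)$, $1\le i\le n$, take $K$ values, each at least $n/M$ times. The block positions $\zeta_1,\dots,\zeta_K$ satisfy $\|\sum_a x_a\zeta_a\|^2\ge\|x\|^2/M$ whenever $\sum_ax_a=0$. The center need not belong to a block.

**Assumption 3 (Equal expected degrees).** The sums $d_i=\sum_{j=1}^nP_{ij}$, $1\le i\le n$, satisfy $\max_i d_i\le(1+Md/n)\min_id_i$.

Assumption 2 corresponds to Setting 1 and Example 1 of WHWW. We measure imbalance by their quantity $\delta_n$, divided by the expected degree of the center:

$$\mathcal U=\frac{\|\sum_{i=1}^nP_{0i}z_i\|}{\sum_{i=1}^nP_{0i}} .$$

### 2.3 Notation

Put

$$\lambda=\frac{d^{2L-1}}{n_0},\qquad \varepsilon_r=(d\lambda^{2r-1})^{-1/2},\qquad \Delta_r=d^{-1}+\varepsilon_1+\varepsilon_r .$$

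The expected number of paths of length $2h$ from one friend to the other friends is of order $\lambda$.

Constants $c,C$ may change between lines and do not depend on $d$, $n_0$ or the imbalance level. We write $a\simeq b$ if $ca\le b\le Ca$. Bounds $O_p$ are uniform over the model class considered. An estimator is *uniformly consistent* if $\hat n/n\to1$ in probability, uniformly over the class. Total variation distance is denoted by TV, and $\mathbf 1$ is a vector of ones.

## 3 Parameter estimation

Let $Y_i$ count the sequences $(v_0,\dots,v_{2hi})$ of distinct nodes, other than the center, such that consecutive nodes are adjacent and $v_h,v_{3h},\dots,v_{(2i-1)h}$ are friends. Every edge of such a path has an endpoint within distance $h-1$ of a friend. Hence $Y_i$ can be computed from the view.

Let $P=(P_{ij})_{1\le i,j\le n}$ and $S=\operatorname{diag}(A_{01},\dots,A_{0n})$. The count $Y_i$ estimates

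$$m_i=\mathbf 1^\top\Omega^i\mathbf 1,\qquad\text{where }\ \Omega=P^hSP^h .$$

The size is the missing moment $m_0=n$. For $q_a(x)=1-\sum_{i=1}^ra_ix^i$ and any $t>0$,

$$2\sum_{i=1}^r a_i\frac{m_i}{t^i}-\sum_{i,j=1}^ra_ia_j\frac{m_{i+j}}{t^{i+j}}=n-\|q_a(\Omega/t)\mathbf 1\|^2. \tag{1}$$

Every choice of $a$ thus gives a lower bound on $n$. We estimate the best of these bounds.

**Algorithm 1 (Path moment estimator).** The input is the view, an order $r$ and a constant $R$.

1. Compute $Y_1,\dots,Y_{2r}$. If $Y_2=0$, return $1$.
2. Set $\hat\lambda=Y_2/Y_1$.
3. Return
$$\hat n_r=\max_{\|a\|_\infty\le R}\Big\{2\sum_{i=1}^r a_i\frac{Y_i}{\hat\lambda^i}-\sum_{i,j=1}^ra_ia_j\frac{Y_{i+j}}{\hat\lambda^{i+j}}\Big\}.$$

The algorithm uses neither $d$ nor $n_0$. For $r=1$ and $R\ge1$, it returns the birthday estimator $Y_1^2/Y_2$. Throughout, $R$ is a sufficiently large constant depending on $(r,L,M)$.

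## 4 Theoretical results

### 4.1 Upper bounds for block models

The first lemma separates sampling error from bias.

**Lemma 1.** Under Assumption 1, fix $r$ and suppose $\Delta_r\to0$. Then $\hat\lambda\simeq\lambda$ with probability tending to one, and

$$\frac{\hat n_r}{n}=1-b_r+O_p(\Delta_r),\qquad b_r=\frac1n\min_{\|a\|_\infty\le R}\|q_a(\Omega/\hat\lambda)\mathbf 1\|^2 .$$

With $K$ blocks, the bias vanishes at order $K$, whatever the imbalance.

**Theorem 1 (Removing the bias).** Under Assumptions 1 and 2, if $\Delta_K\to0$, then $\hat n_K/n-1=O_p(\Delta_K)$.

### 4.2 Minimax rates for a general neighborhood

The estimator $\hat n_K$ needs paths through $2K$ friends, which are rare when $\lambda$ is small. Our main theorem shows that no other method removes the bias at a smaller cost.

**Theorem 2 (Minimax rate).** Fix $K\ge1$, $L\ge2$ and a sufficiently large $M\ge M_0(K,L)$. Suppose $n_0/d^{2L-2}\to\infty$. For any sequence $u\ge0$, let $\mathcal F$ be the class of models that satisfy Assumptions 1–3 and $\mathcal U\le u$. Put

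$$\varepsilon^*=\min\big\{1,\ \varepsilon_1+\min(u^2,\varepsilon_K)\big\}.$$

(i) There is an estimator with $\hat n/n-1=O_p(\varepsilon^*)$ over $\mathcal F$.

(ii) There is $c>0$ such that, eventually along the sequence,

$$\inf_{\hat n}\ \sup_{\mathcal F}\ \mathbb P\big(|\hat n/n-1|\ge c\,\varepsilon^*\big)\ge 1/3 .$$

In both parts, estimators may depend on $(d,n_0,u,K,L,M)$.

**Corollary 1 (Consistency threshold).** Let $M\ge M_0(K,L)$. A uniformly consistent estimator exists under Assumptions 1 and 2 if and only if

$$n_0=o\big(d^{\,2L-1+1/(2K-1)}\big).$$

For $K=2$, the same holds if the center is required to belong to a block.

For $L=2$ the condition reads $d\gg n^{(2K-1)/(6K-2)}$:

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Critical degree | $n^{1/4}$ | $n^{3/10}$ | $n^{5/16}$ | $n^{7/22}$ |

**Remark 1.** When $u^2\le\varepsilon_K$, the rate is a sampling term plus the squared imbalance. This is the form of the bounds in WHWW, and here no estimator improves on it. When $u^2\gg\varepsilon_K$, the imbalance term can be improved.

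For example, take $L=K=2$ and $d=n^{0.28}$. The view contains of order $n^{0.12}$ repeated encounters, and a balanced center estimates $n$ with relative error of order $n^{-0.06}$. If any fixed positive imbalance is allowed, no estimator is uniformly consistent.

**Remark 2.** Theorem 2 also holds for the density $n^{-2}\sum_{i,j\ge1}P_{ij}$. Under its assumptions, the friends' average degree estimates the common expected degree with relative error $O_p(1/d)$, and $1/d=o(\varepsilon^*)$. An estimator of either size or density therefore gives an estimator of the other.

**Remark 3.** A list of all names does not help if an unknown number of them are inactive. Pad the network with isolated nodes up to a known total and assign names at random. The partial adjacency matrix can then be simulated from the view, so the lower bound applies to the number of active nodes.

### 4.3 General latent positions

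We now drop the block structure.

**Theorem 3 (General positions).** Consider the class given by Assumptions 1 and 3, with $M\ge3$.

(i) If $\limsup \log n_0/\log d\le 2L-1$, there is a uniformly consistent estimator.

(ii) Suppose $n_0\ge d^{\,2L-1+\eta}$ for a fixed $\eta>0$. Then the class contains two sequences of models whose size ratio stays away from one and whose views have TV distance tending to zero. Both are block models, with a number of blocks depending on $\eta$. In both, the center belongs to a block of positive limiting proportion.

## 5 Discussion

One view determines the size of a block network at degrees far below those required by the existing guarantees for the full parameter matrix. How far below depends on the number of hidden blocks. Imbalance has a cost that is independent of the algorithm: it changes the power of $n$ at which estimation becomes possible.

Our results concern scalar parameters, and do not decide whether the Frobenius error bounds of WHWW are optimal. The upper bounds do not cover covariates or degree variation within blocks. For $K\ge3$, the sharp lower bound places the center outside the blocks. We do not know the exact threshold for fixed $K\ge3$ when the center must belong to one.

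# Supplementary Materials

## A Proofs of the upper bounds

Let $s=|\mathcal S|$. Under Assumption 2, let $n_a$ be the size of block $a$ and $s_a$ its number of friends. By Chebyshev's inequality, $s\simeq d$ and $s_a\simeq d$ with probability tending to one. We work on this event.

### A.1 Proof of Lemma 1

Condition on $\mathcal S$. The edges among nodes $1,\dots,n$ remain independent. All entries of $\Omega$ are of order $\lambda/n$, so $m_i\simeq n\lambda^i$ and $\|\Omega\|_{\rm op}\le C\lambda$.

The moment $m_i$ is the sum defining $\mathbb EY_i$ without the requirement that the nodes be distinct. Its terms are of one order, and a fraction $O(1/d)$ of them repeat a node. Thus $\mathbb EY_i=m_i(1+O(1/d))$.

Only pairs of paths that share an edge contribute to the variance. Fix the first path. The shared edges form vertex-disjoint segments of the second path, and there are $O(1)$ choices for their positions and nodes. Consider a segment with $e\ge1$ edges that covers $f$ of the positions reserved for friends. Compared with an independent second path, it divides the contribution by a factor of order

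$$d^fn^{e+1-f}(d/n)^e=d^{e+f}n^{1-f}.$$

For $f\le1$, this is at least $d^2$. For $2\le f\le 2r$, we have $e\ge2h(f-1)$, so it is at least $c\,d\lambda^{f-1}$. Each factor is therefore at least $c\Delta_r^{-2}$. It follows that $\operatorname{Var}Y_i\le C\Delta_r^2m_i^2$ for $i\le2r$.

Hence $Y_i=m_i(1+O_p(\Delta_r))$ and $\hat\lambda\simeq\lambda$. The objective in Algorithm 1 differs from (1), taken at $t=\hat\lambda$, by $O_p(n\Delta_r)$ uniformly in $a$. ∎

### A.2 Proof of Theorem 1

Let $W$ be the $K\times K$ matrix of block values of $(n/d)e^{\Theta_{ij}}$. Then

$$W_{ab}=\sqrt{W_{aa}W_{bb}}\,e^{-\|\zeta_a-\zeta_b\|^2/2}.$$

For $a\ne b$, the squared distances lie in $[2/M,\,4\log M]$. The Gaussian kernel is strictly positive definite, so compactness gives $W\succeq cI$. The matrix of block probabilities is $(d/n)(W+O(d/n))$.

The range of $P$ is therefore the space of block-constant vectors, and its eigenvalues there are of order $d$. The compression of $S$ to this space has eigenvalues $s_a/n_a\simeq d/n$. So $\Omega$ acts on this space, which contains $\mathbf 1$, with eigenvalues $x_1,\dots,x_K\simeq\lambda$.

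The polynomial $q(x)=\prod_a(1-\hat\lambda x/x_a)$ has bounded coefficients and satisfies $q(\Omega/\hat\lambda)\mathbf 1=0$. Thus $b_K=0$, and Lemma 1 applies. ∎

### A.3 Proof of Theorem 2(i)

Use $r=1$ if $u^2\le\varepsilon_K$, and $r=K$ otherwise. Truncate the output to $[n_0/2,2n_0]$, so that its relative error is bounded. By passing to subsequences, we may assume that $\varepsilon^*\to0$ and that $r$ is constant. Since $n_0\gg d^{2L-2}$, we have $d/n\ll1/d\ll\varepsilon_1$. The case $r=K$ follows from Theorem 1.

For $r=1$, put $\bar d=\min_id_i$ and $p=n^{-1}\sum_{i\ge1}P_{0i}$. Let $\mu_a=n_a/n$, and let $\nu_a$ be the share of block $a$ in $\sum_{i\ge1}P_{0i}$. Then

$$u\ge\Big\|\sum_a(\nu_a-\mu_a)\zeta_a\Big\|\ge\|\nu-\mu\|/\sqrt M .$$

Consequently $s_a/n_a=p(1+O_p(u+d^{-1/2}))$. By Assumption 3, every entry of $\Omega\mathbf 1$ equals

$$\bar d^{2h}p\,\big(1+O_p(u+d^{-1/2}+d/n)\big).$$

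The bounded choice $a_1=\hat\lambda/(\bar d^{2h}p)$ gives $b_1=O_p(u^2+1/d)$. Now apply Lemma 1. ∎

### A.4 Proof of Theorem 3(i)

Keep $\bar d=\min_id_i$, and put $g_i=A_{0i}/(P_{0i}\bar d^h)$ and $F=P^hS$. Then $\Omega=FF^\top$ and $\|g\|^2\le Cn/\lambda$. Each entry of $Fg$ has mean $1+O(d/n)$ and variance $O(1/d)$. Thus $\|\mathbf 1-Fg\|^2=o_p(n)$.

Choose $C_1$ with $\|\Omega\|_{\rm op}\le C_1\lambda$. Take the polynomial for which $q(\Omega/\hat\lambda)=(I-\Omega/(C_1\lambda))^r$. Its coefficients are bounded for fixed $r$. This matrix is a contraction, and

$$\|q(\Omega/\hat\lambda)Fg\|^2\le C_1\lambda\max_{0\le x\le1}x(1-x)^{2r}\,\|g\|^2\le Cn/r,$$

where $C$ does not depend on $r$.

The hypothesis gives $\Delta_r\to0$ for every fixed $r$. By Lemma 1, $|\hat n_r/n-1|\le C/r+o_p(1)$ uniformly over the class. Let $r\to\infty$ sufficiently slowly. ∎

## B Proofs of the lower bounds

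We use the two-point method. Suppose that two models have size ratio at least $1+3\delta$, with $\delta\le1/3$, and that their views are within TV distance $1/3$. Then any estimator has relative error at least $\delta$ with probability at least $1/3$ under one of them.

### B.1 A family of block networks

A *quadruple* $(W,\mu,\nu,\gamma)$ consists of a symmetric $K\times K$ matrix $W$, probability vectors $\mu,\nu$ with $W\mu=\mathbf 1$, and a number $\gamma\in[1,2]$. All entries are bounded above and below by positive constants, on which $c$ and $C$ may depend.

Put $\bar n=n_0/\gamma$. The associated network has $n_a=\lceil\bar n\mu_a\rceil$ nodes of type $a$. The edge odds are $dW_{ab}/\bar n$ between types $a$ and $b$. They are $dW_{0a}/\bar n$ between the center and type $a$, where $W_{0a}=\nu_a/\mu_a$. All expected degrees are $d(1+O(d/n))$.

Suppose that the entrywise logarithm of $W$ is positive definite on $\mathbf 1^\perp$. Double centering gives

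$$\log W_{ab}=\beta_a+\beta_b+\zeta_a^\top\zeta_b$$

with affinely independent $\zeta_a\in\mathbb R^{K-1}$. The equations $\log W_{0a}=\beta_0+\beta_a+\zeta_0^\top\zeta_a$ then determine the center's parameters uniquely. A translation of the positions and the factor $d/\bar n$ can be absorbed in the $\alpha_i$. So the network is an inner-product model. It satisfies Assumptions 1–3 for large $M$, and

$$\mathcal U\le C(\|\nu-\mu\|+d/n). \tag{S.1}$$

With $D=\operatorname{diag}(\mu)$, define

$$\Gamma=\gamma(WD)^{2h-1}W .$$

Conversely, let $\Gamma$ be positive definite with $\Gamma^{-1}\mathbf 1$ positive, and set

$$\gamma=\frac1{\mathbf 1^\top\Gamma^{-1}\mathbf 1},\qquad \mu=\gamma\Gamma^{-1}\mathbf 1,\qquad W=D^{-1/2}\big(D^{1/2}\Gamma D^{1/2}/\gamma\big)^{1/(2h)}D^{-1/2}. \tag{S.2}$$

The matrix in parentheses fixes $\sqrt\mu$. Hence $W\mu=\mathbf 1$ and $\gamma(WD)^{2h-1}W=\Gamma$.

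### B.2 Reduction to a graph on the friends

The *overlap graph* is the following random multigraph. It has $\operatorname{Poi}(d)$ vertices, with independent hidden types $x_v\sim\nu$. Distinct vertices $v,w$ are joined by $\operatorname{Poi}(\lambda\Gamma_{x_vx_w}/d)$ edges. Vertex $v$ has $\operatorname{Poi}(\lambda\Gamma_{x_vx_v}/(2d))$ loops.

**Lemma S1.** Let $\lambda\le1$. A randomization that depends only on $(d,L)$ turns the overlap graph into a rooted graph within TV distance $C\lambda$ of the view.

*Proof.* Join a center to all vertices of the overlap graph, which become its friends. Replace each edge of the overlap graph by a new path of length $2h$, called a *bridge*. Then, recursively, give every vertex at distance $1,\dots,h$ from the center $\operatorname{Poi}(d)$ new children.

For the comparison, we also give types to the new vertices, using the transition matrix $\Pi=WD$. A child's type is drawn from its parent's row. Types along a bridge follow this Markov chain, conditioned on the endpoints.

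Keep the types in both the synthetic graph and the true view, and number the non-center vertices uniformly at random. Call the resulting laws $\mathbb Q$ and $\mathbb P$, respectively.

Let $H$ be an outcome of $\mathbb Q$ whose overlap graph has no loops. Suppose $H$ has $v$ non-center vertices, $v_a$ of them of type $a$. Let $b$ count its vertices within distance $h$ of the center, including the center. The bridges are determined by $H$, since their midpoints are the vertices of degree two at distance $h+1$.

Friends, bridges and children are all generated by Poisson processes. The intensity of each such object is the product of $\bar n\mu_a$ over its new vertices and $dW_e/\bar n$ over its new edges. Here $W_e$ is the entry for the endpoints of $e$. The total intensity of bridges is

$$\frac{\lambda}{2d}\sum_{w,w'\in\mathcal S}\Gamma_{x_wx_{w'}}=\sum_a\frac{\bar v_a^2}{2\bar n\mu_a},\qquad\text{where }\ \bar v_a=d^h\sum_{w\in\mathcal S}(\Pi^h)_{x_wa}.$$

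Generate the numbering by sorting independent uniform marks. Each ordering of the marks has volume $1/v!$, so the Poisson density gives

$$\mathbb Q(H)=\frac1{v!}\prod_a(\bar n\mu_a)^{v_a}\prod_{e\in H}\frac{dW_e}{\bar n}\;\exp\Big(-db-\sum_a\frac{\bar v_a^2}{2\bar n\mu_a}\Big).$$

Counting type-preserving embeddings of $H$ in the true network gives

$$\mathbb P(H)=\frac1{v!}\prod_a\prod_{i=0}^{v_a-1}(n_a-i)\prod_{e\in H}\frac{dW_e}{\bar n}\;\prod_{\{i,j\}}(1+e^{\Theta_{ij}})^{-1}.$$

The last product runs over all pairs that meet the $b$ inner vertices. Since $\sum_{j\ge1}e^{\Theta_{ij}}\le d+Cd/n$, it is at least $\exp(-db-Cbd/n)$. Also, $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. If $v\le\bar n\min_a\mu_a/2$, we therefore have

$$\log\frac{\mathbb Q(H)}{\mathbb P(H)}\le C\Big(\sum_a\frac{|v_a^2-\bar v_a^2|}{n}+\frac{v^3}{n^2}+\frac{bd}{n}\Big). \tag{S.3}$$

We bound these terms under $\mathbb Q$ by dividing the vertices into three groups.

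- Consider the type-$a$ descendants of friends at distance $h+1$ that are reached without using a bridge. Given the typed friends, their number has mean $\bar v_a$ and variance at most $C|\mathcal S|d^{2h-1}$.
- The earlier generations of these trees have total size $O(d^h)$ in $L^2$.
- There are $O(d)$ bridges in $L^2$. Given the bridges, the interior of each one and its descendants have size $O(d^{h-1})$ in $L^2$.

Thus $\|v_a-\bar v_a\|_{L^2}\le Cd^h$, $\|v\|_{L^2}\le Cd^{h+1}$ and $\mathbb Eb\le Cd^h$. The first and third terms of (S.3) have expectation $O(\lambda)$. For the second,

$$\mathbb E\min(1,v^3/n^2)\le \mathbb Ev^2/n^{4/3}\le C(\lambda^2d^{1-h})^{2/3}\le C\lambda .$$

A loop, or a violation of the bound on $v$, has probability $O(\lambda)$ by Markov's inequality. Hence $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-\mathbb P/\mathbb Q)_+\le C\lambda$. Erasing types and labels cannot increase this distance. ∎

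### B.3 Matching tree densities

For a tree $T$ with $|T|$ edges, define its *density*

$$t(T)=\mathbb E\prod_{vw\in T}\Gamma_{x_vx_w},$$

where the types are independent with law $\nu$.

**Lemma S2.** Let quadruples depend smoothly on $\theta$ in an interval. Fix an integer $J\ge2$. Suppose that $\partial_\theta t(T)=0$ for $|T|<J$, and that $|\partial_\theta t(T)|\le\xi C_0^{|T|}$ for all trees. There are constants $\lambda_0,C>0$, independent of $\xi$, such that for $\lambda\le\lambda_0$ the views at $\theta$ and $\theta'$ have TV distance at most

$$C\big(\lambda+d^{-1}+\xi\,|\theta-\theta'|\sqrt{d\lambda^J}\big).$$

*Proof.* By Lemma S1, it suffices to compare the overlap graphs. Their number of vertices $s$ has the same law for all $\theta$, and exceeds $2d$ with probability at most $1/d$. Fix $1\le s\le2d$, and let $\mathcal C$ be the overlap graph on $\{1,\dots,s\}$. Put $y=s\lambda/d\le2\lambda$ and $\phi=\Gamma\nu$.

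*Step 1: a product approximation.* Let $\hat\nu$ be the empirical law of the types, and put $\chi=s(\hat\nu-\nu)^\top\Gamma(\hat\nu-\nu)$. The total edge intensity is

$$\frac{\lambda}{2d}\sum_{v,w}\Gamma_{x_vx_w}=y\sum_v\phi_{x_v}-\frac{sy}{2}\nu^\top\Gamma\nu+\frac{y\chi}2 .$$

Let $\omega=\mathbb 1\{\mathcal C\text{ is a forest}\}\,e^{y\chi/2}$, and let $\mathbb Q_\theta^*$ be the law of $\mathcal C$ after reweighting by $\omega/\mathbb E\omega$. The weight cancels the last term above. So, for a forest $F$ with $|F|$ edges,

$$\mathbb Q^*_\theta(F)\propto(\lambda/d)^{|F|}\prod_{T\text{ component of }F}w_\theta(T),\qquad w_\theta(T)=\mathbb E\Big[\prod_{vv'\in T}\Gamma_{x_vx_{v'}}\prod_{v\in T}e^{-y\phi_{x_v}}\Big].$$

The expected number of cycles in $\mathcal C$, including loops and double edges, is at most $\sum_{i\ge1}(Cy)^i$. Hoeffding's inequality gives $\mathbb P(|\chi|>x)\le Ce^{-cx}$. For small $\lambda_0$, it follows that

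$$\mathbb E|\omega-1|\le C\lambda,\qquad \mathbb E\omega\ge\tfrac12,\qquad \mathbb E\omega^2\le2 .$$

In particular, $\mathbb Q^*_\theta$ is within TV distance $C\lambda$ of the law of $\mathcal C$.

*Step 2: the score of one component.* Let $T$ have $j$ edges. Expand the exponential in $w_\theta(T)$. Each factor $\phi_{x_v}$ amounts to attaching a leaf at $v$. The coefficient of $(-y)^i/i!$ is thus a sum of $(j+1)^i$ densities of trees with $j+i$ edges. Therefore

$$|\partial_\theta w_\theta(T)|\le\xi C_0^{\,j}\sum_{i\ge(J-j)_+}\frac{(C_0y(j+1))^i}{i!}.$$

Since $w_\theta(T)\ge C^{-j-1}$,

$$|\partial_\theta\log w_\theta(T)|\le g(j):=\xi\,C^{j+1}\lambda^{(J-j)_+}.$$

We take $C\ge1$, so that $g$ is increasing.

*Step 3: the total score.* Let $X$ be the sum of $\partial_\theta\log w_\theta(T)$ over the tree components of $\mathcal C$. Let $X^{(v)}$ be the same sum after deleting vertex $v$.

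Generate the edges of each pair from its two types and an independent uniform variable. Group the type of $v$ with the variables of the pairs whose larger index is $v$. These groups are independent, and $X^{(v)}$ does not depend on group $v$. The Efron–Stein inequality gives

$$\operatorname{Var}X\le\sum_v\mathbb E(X-X^{(v)})^2 .$$

If the component of $v$ has $j+1$ vertices, then $|X-X^{(v)}|\le(j+1)g(j)$. By Cayley's formula, this event has probability at most $\binom sj(j+1)^{j-1}(C\lambda/d)^j\le(C'\lambda)^j$. For small $\lambda_0$,

$$\operatorname{Var}X\le s\sum_{j\ge0}(C'\lambda)^j(j+1)^2g(j)^2\le C\xi^2d\lambda^J .$$

Write $\mathbb E^*$ for expectation under $\mathbb Q^*_\theta$. Differentiating the normalized product formula and applying Cauchy–Schwarz gives

$$\sum_F|\partial_\theta\mathbb Q^*_\theta(F)|=\mathbb E^*|X-\mathbb E^*X|\le2\,\mathbb E^*|X-\mathbb EX|\le\frac{2\sqrt{\mathbb E\omega^2}}{\mathbb E\omega}\sqrt{\operatorname{Var}X}.$$

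Integration over $\theta$ completes the proof. ∎

### B.4 The least favorable networks

Let $K\ge2$. We arrange the blocks along a path, place the imbalance at one end, and vary the network at the other end. Let $e_a$ be the standard basis vectors and put $\psi_a=e_a-e_{a+1}$. For $\kappa\in(0,1]$ and $\theta\in[1,2]$, set

$$\Lambda_\theta=\kappa e_1e_1^\top+\sum_{a=1}^{K-2}\psi_a\psi_a^\top+\theta\,\psi_{K-1}\psi_{K-1}^\top,\qquad \Gamma_\theta=\mathbf 1\mathbf 1^\top+\tau\Lambda_\theta,\qquad \nu=\mathbf 1/K .$$

**Lemma S3.** For a sufficiently small constant $\tau=\tau(K,L)>0$, formula (S.2) defines quadruples with the following properties, uniformly in $(\kappa,\theta)$.

(a) The networks satisfy Assumptions 1–3 with a constant $M_0(K,L)$, and $\mathcal U\le C(\kappa+d/n)$.

(b) $\partial_\theta\gamma\simeq\kappa^2$.

(c) The hypotheses of Lemma S2 hold with $J=2K-1$ and $\xi=C\kappa^2$.

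*Proof.* The solution of $\Lambda_\theta x=\mathbf 1$ is given by

$$x_1=K/\kappa,\qquad x_{a+1}-x_a=K-a\quad(a\le K-2),\qquad x_K-x_{K-1}=1/\theta .$$

Its sum is $\Sigma_\theta=K^2/\kappa+\sum_{a=2}^{K-1}a^2+1/\theta$. Since $\Gamma_\theta x=(\Sigma_\theta+\tau)\mathbf 1$,

$$\mu=x/\Sigma_\theta=\nu+O(\kappa),\qquad \gamma=1+\tau/\Sigma_\theta .$$

The entries of $\mu$ are bounded below, and $\partial_\theta\gamma=\tau/(\theta\Sigma_\theta)^2$. This proves (b).

For $f\perp\mathbf 1$, we have $f^\top\Gamma_\theta f=\tau f^\top\Lambda_\theta f\simeq\tau\|f\|^2$, with constants depending only on $K$. So the eigenvalues of $D^{1/2}\Gamma_\theta D^{1/2}/\gamma$ on $\sqrt\mu^{\perp}$ are of order $\tau$. Taking the root gives $W=\mathbf 1\mathbf 1^\top+E$, where

$$\|E\|_{\rm op}\le C\tau^{1/(2h)},\qquad f^\top Ef\ge c\,\tau^{1/(2h)}\|f\|^2\quad\text{for }f\perp\mathbf 1 .$$

For small $\tau$, the entries of $W$ are near one. Its entrywise logarithm is $E+O(\tau^{1/h})$, which is uniformly positive definite on $\mathbf 1^\perp$. Section B.1 and (S.1) now give (a).

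For a rooted tree $T$, let $f_T(a)$ be its density conditional on the root having type $a$. Deleting an edge $e$ from a tree leaves two trees $T_e'$ and $T_e''$, rooted at the ends of $e$. By the product rule,

$$\partial_\theta t(T)=\frac{\tau}{K^2}\sum_{e\in T}\big(\psi_{K-1}^\top f_{T'_e}\big)\big(\psi_{K-1}^\top f_{T''_e}\big). \tag{S.4}$$

Let $V_j$ be the space of vectors that are constant on $\{j+1,\dots,K\}$. These spaces increase with $j$ and are closed under entrywise products. If $f\in V_j$, then $(\Lambda_\theta f)_a=0$ for $a\ge j+2$, so $\Gamma_\theta f\in V_{j+1}$.

The vector $f_T$ is the entrywise product of the vectors $\Gamma_\theta f_{T'}/K$, where $T'$ runs over the subtrees at the root's children. By induction, $f_T\in V_{|T|}$. In particular, $\psi_{K-1}^\top f_T=0$ whenever $|T|\le K-2$.

If $|T|\le2K-2$, one of the two trees in each term of (S.4) has at most $K-2$ edges. Hence $\partial_\theta t(T)=0$.

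Finally, at $\kappa=0$ the matrix $\Gamma_\theta$ has constant row sums, so every $f_T$ is constant. For small $\tau$, the entries of $\Gamma_\theta$ lie in $[1/2,2]$ and differ by at most $\kappa$ from their values at $\kappa=0$. Thus $|\psi_{K-1}^\top f_T|\le2\kappa|T|2^{|T|}$. Equation (S.4) gives $|\partial_\theta t(T)|\le C\kappa^23^{|T|}$, which proves (c). ∎

### B.5 The birthday lower bound

**Lemma S4.** Suppose $n_0/d^{2L-2}\to\infty$. Let $W=(\mathbf 1\mathbf 1^\top+KI)/2$ and $\mu=\nu=\mathbf 1/K$. Compare $\gamma=1$ with $\gamma=1+\epsilon$, where $\epsilon=c\min(1,\varepsilon_1)$. For small $c$, the two views are eventually within TV distance $1/3$. Both networks satisfy Assumptions 1–3 for large $M$, and have $\mathcal U=0$.

*Proof.* The last assertion follows from Section B.1 and the fact that $P_{0i}$ is constant.

Reveal the view and its types by examining, in breadth-first order, the vertices within distance $h$ of the center. Each examination reveals the ties to vertices already seen but not yet examined. It also reveals a binomial number of new neighbors of each type.

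Stop if more than $Bd^h$ vertices must be examined or more than $Bd^L$ have been seen. By Markov's inequality, this has probability at most $C/B$ in either network.

A $\operatorname{Bin}(m,p)$ variable is within TV distance $p$ of $\operatorname{Poi}(mp)$ (Barbour and Hall, 1984). Replacing all the binomial variables in this way costs $O(Bd^L/n_0)=o(1)$.

If $v_b$ vertices of type $b$ have been seen, the relevant Poisson mean is

$$dW_{ab}\,\frac{(n_b-v_b)/\bar n}{1+dW_{ab}/\bar n}.$$

It is of order $d$, and differs between the networks by $O(d/n_0+\epsilon Bd^{L+1}/n_0)$. Each possible tie to a seen vertex contributes Kullback–Leibler divergence $O(\epsilon^2d/n_0)$. One examination therefore contributes at most $C(d/n_0^2+B\epsilon^2d^{L+1}/n_0)$.

By the chain rule, the total divergence is at most $o(1)+CB^2\epsilon^2d\lambda$. Choose $B$ large, then $c$ small, and apply Pinsker's inequality. ∎

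### B.6 Proof of Theorem 2(ii)

Fix a small constant $\lambda_1\le\min(1,\lambda_0)$. If $K=1$, or $\lambda>\lambda_1$, or $u^2\le\varepsilon_1$, then $\varepsilon^*\le C\min(1,\varepsilon_1)$. In these cases Lemma S4 gives the result.

Otherwise, $u^2$ and $\varepsilon_K$ are both at least $\varepsilon_1\ge d^{-1/2}$. Apply Lemma S3 with $\kappa=c\min(1,u)$. Since $d/n=o(\kappa)$, the networks belong to $\mathcal F$ for small $c$. Take

$$\theta=1,\qquad \theta'=1+\min\{1,\ c'\varepsilon_K/\kappa^2\}.$$

By Lemma S2, the views are within TV distance $C(\lambda_1+d^{-1}+c')$. This is at most $1/3$ when $\lambda_1$ and $c'$ are small. By Lemma S3(b), the relative difference of the sizes is at least

$$c\min(\kappa^2,\varepsilon_K)-O(1/n_0)\ge c''\varepsilon^* .$$

The two-point method completes the proof. ∎

### B.7 Proof of Corollary 1 and Theorem 3(ii)

The condition in Corollary 1 is equivalent to $\varepsilon_K\to0$, which implies $\Delta_K\to0$. It is therefore sufficient by Theorem 1. If it fails, then $\varepsilon_K$ is bounded below along a subsequence, on which $n_0/d^{2L-2}\to\infty$. Theorem 2(ii) with $u=1$ rules out consistency.

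The remaining claims place the center in a block. Both use the following observation.

*Scaling argument.* Consider a smooth family of triples $(W,\mu,\nu)$, with $\gamma=1$. Suppose that the map to the densities of all nonisomorphic trees with $1\le|T|<J$ has surjective derivative at some point. By the implicit function theorem, there is a smooth curve of triples, indexed by $\theta\in[1,\theta_0]$ with $1<\theta_0\le2$, along which these densities are multiplied by $\theta^{-|T|}$.

Setting $\gamma=\theta$ makes these densities constant. Smoothness gives the derivative bound of Lemma S2 with constant $\xi$. Thus the size ratio is $\theta+o(1)$, while for $\lambda\le\lambda_0$ the views are within TV distance

$$C\big(\lambda+d^{-1}+(\theta-1)\sqrt{d\lambda^J}\big). \tag{S.5}$$

*Two blocks.* Let $W=(1-\sigma)\mathbf 1\mathbf 1^\top+\sigma D^{-1}$ with $0<\sigma<1$, and put $x=\mu_2/\mu_1$. Since $W_{11}W_{22}>W_{12}^2$, Section B.1 applies. Place the center in block 1, so that $\nu=(1-\sigma)\mu+\sigma e_1$.

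Let $t_1,t_2$ be the densities of the trees with one and two edges. They are the first two moments of $\Gamma\nu$ under $\nu$. Since $\Gamma\nu=(1-\sigma^{2L-1})\mathbf 1+\sigma^{2L-1}e_1/\mu_1$,

$$t_1-1=\sigma^{2L}x,\qquad t_2-t_1^2=\sigma^{4L-2}x(1+\sigma x)(1-\sigma).$$

In logarithmic coordinates, the Jacobian determinant of this pair tends to $2-2L\ne0$ as $\sigma\to0$ with $x=1$. So (S.5) holds with $J=3$.

If $d\lambda^3$ is bounded along a subsequence, a small fixed $\theta-1$ rules out consistency. After enlarging $M_0$ if necessary, this completes the proof of Corollary 1.

*Many blocks.* Fix $J>\max(1,1/\eta)$, and list the trees with $1\le|T|<J$ as $T_1,\dots,T_q$. We use the following fact (Lovász, 2012, Chapter 5). For pairwise nonisomorphic simple graphs $T_1,\dots,T_q$, there are simple graphs $G_1,\dots,G_q$ for which the matrix of homomorphism counts $[\hom(T_i,G_j)]$ is nonsingular.

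Temporarily let $\Gamma$ be the adjacency matrix of the disjoint union of the $G_j$ and one isolated vertex. Let $K$ be its order, and let $\nu$ be uniform. Move mass from the isolated vertex to each vertex of $G_j$ at unit rate. Then $t(T_i)$ changes at rate

$$(|T_i|+1)K^{-|T_i|}\hom(T_i,G_j).$$

The Jacobian determinant in these $q$ directions is therefore a nonzero polynomial in $(\Gamma,\nu)$. It is nonzero on a dense set of symmetric matrices and probability vectors, and it is homogeneous in $\Gamma$.

Now start from $W=(1-\sigma)\mathbf 1\mathbf 1^\top+\sigma KI$ with small $\sigma>0$, uniform $\mu$, and the center in block 1. Perturb $(\Gamma,\nu)$ slightly so that the determinant is nonzero. Rescale $\Gamma$ so that $\gamma=1$, and recover $(W,\mu)$ from (S.2).

By continuity and Section B.1, this gives an inner-product model. Let $\widetilde W$ be the extension of $W$ by the center's row and diagonal entry. It depends smoothly on $\nu$, and its entries lie in $(1/2,2)$.

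Create a new block at the center's position, with proportions $\mu^+=(\delta,(1-\delta)\mu)$. To restore equal degrees, solve

$$x_a\sum_b\widetilde W_{ab}\,x_b\,\mu_b^+=1,\qquad 0\le a\le K .$$

At $\delta=0$, the vector $x=\mathbf 1$ is a solution. The Jacobian there is $I+\widetilde W\operatorname{diag}(\mu^+)$. It is invertible, because the eigenvalues of the second summand are zero and the positive eigenvalues of $WD$. So there is a smooth solution $x(\delta,\nu)$ for small $\delta$.

Put $W^+_{ab}=x_a\widetilde W_{ab}x_b$ and $\nu^+_b=W^+_{0b}\mu_b^+$. This scaling changes only the degree parameters, and the center is a member of the new block.

At $\delta=0$, the tree densities are the previous ones. Their derivative in $\nu$ thus remains surjective for a small fixed $\delta>0$, and the scaling argument applies. On a short enough curve, the entries of $W^+$ stay in $(1/2,2)$. Assumptions 1 and 3 then eventually hold with $M=3$.

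Finally, $\lambda\le d^{-\eta}\to0$ and $d\lambda^J\le d^{1-\eta J}\to0$. So (S.5) tends to zero at $\theta=\theta_0$, which proves Theorem 3(ii). ∎
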